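# Optimal Transfer Constants for Contrastive Learning with Any Number of Negatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A transfer theorem bounds the downstream classification loss of a representation by its contrastive loss. For $N$ equally likely latent classes and $k$ negatives, Ash, Goel, Krishnamurthy and Misra proved such a theorem with a multiplier that is of order $N\log N/k$ for small $k$ and exponential in $k/N$ for large $k$. We determine the optimal multiplier for every $k$, every class prior, and both the hinge and the logistic loss. For the logistic loss we prove a stronger inequality, in which the Bayes risk is subtracted from the supervised loss. Its optimal constant under the uniform prior is
$$\Big(1-\tfrac{N}{2(k+1)}\big(1-(1-\tfrac2N)^{k+1}\big)\Big)^{-1}\le 1+\tfrac{N-1}{k},$$
which decreases from $N$ to $1$ as $k$ grows. The collision-coverage trade-off in the multiplier is therefore real for the hinge loss and absent for the logistic loss. We also find the optimal order for bounded representations, and the optimal rate at which excess contrastive risk controls excess classification error.

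## 1 Introduction

Contrastive methods learn a representation $f$ without labels. In noise contrastive estimation (NCE), the learner sees an anchor $x$, a similar point $x^+$ and $k$ random negatives, and it must pick out $x^+$ using inner products with $f(x)$. The representation is then frozen and used for classification. A transfer theorem converts success in the first task into success in the second.

In the latent class model with $N$ equally likely classes, Ash et al. (2022) proved
$$
\mathcal L^\mu_{\sup}(f)\le \alpha(k,N)\big(\mathcal L^{(k)}(f)-\Phi_k\big),\qquad 
\alpha(k,N)=\frac{2}{(1-1/N)^k}\left\lceil\frac{2(N-1)H_{N-1}}{k}\right\rceil . \tag{1}
$$
Here $\mathcal L^\mu_{\sup}$ is the loss of the mean classifier, $\mathcal L^{(k)}$ is the NCE loss, and $H_{N-1}$ is a harmonic number. The baseline $\Phi_k$ is the loss forced by *collisions*, that is, by negatives from the anchor's class. The ceiling in $\alpha$ pays for covering all classes with negatives, and the exponential factor pays for avoiding collisions.

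We ask: *what is the true rate of exchange between the two losses?* There is also a second issue with (1). When classes overlap, part of the contrastive loss is due to label noise, and (1) multiplies that part by $\alpha$ too.

**Our contributions.** Our main result, Theorem 1, is an excess risk version of (1) for the logistic loss, with the exact constant. It implies (1) with a strictly smaller multiplier for all $k$ and $N$. The proof identifies the constant with a strong data processing constant of the channel that hides a class among $k$ random decoys.

Theorem 2 gives the optimal multiplier in the original form (1) for both losses. Theorem 3 shows that for representations of bounded norm, the logistic constant drops to order $1+\log N/\log(k+1)$. Theorem 4 bounds the excess classification error by the excess over the Bayes contrastive risk, with no assumption on the class distributions.

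**Related work.** The model, and the use of Jensen's inequality to pass to class means, are due to Saunshi et al. (2019). Nozawa and Sato (2021) give a bound whose multiplier is governed by the probability of covering all classes. Awasthi et al. (2022, Theorem C.2) improve the large-$k$ behavior of (1) for the logistic loss, while still using the coupon collector lemma of Ash et al. Bao et al. (2022) and Y. Wang et al. (2022) prove additive bounds for bounded features. Those bounds have a different form from (1), and they can be smaller than ours when $k$ is small and the contrastive loss is far above its baseline.

Closest to Theorem 2 is the work of J. Wang et al. (2026). They bound the misclassification probability of the mean classifier through the quantity that we call $\psi_{cj}(0)$ in Appendix B.2. They also connect the contrastive loss to the prior-adjusted softmax of Ren et al. (2020), which we use for non-uniform priors. Theorem 2 bounds the supervised loss itself and proves optimality.

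Theorem 4 builds on the idea of approximate sufficiency (Oko et al., 2025; Lin and Mei, 2025). Lin and Mei lose a factor $1+C/k$ for finite batches, where $C$ is polynomial in two-sided bounds on the exponentiated scores and the density ratio. Our Lemma 3(i) needs only an upper bound on densities and has a sharp constant. Tosh et al. (2021) recover topic posteriors from contrastive representations under structural assumptions on the topics. Li et al. (2026) prove a calibration inequality for retrieval with infinitely many negatives.

Two of our tools come from the theory of strong data processing. They are the passage from $\chi^2$ to relative entropy (Choi et al., 1994) and the reduction to two-point inputs (Ordentlich and Polyanskiy, 2022). The decoy channel also underlies iterated importance resampling, where the minorization bound of Andrieu et al. (2018) gives a weaker form of our variance inequality for bounded densities.

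## 2 Setup and Algorithm

**Notation.** There are $N\ge2$ classes, with prior probabilities $\rho_c>0$ and distributions $\mathcal D_c$ on $\mathcal X$. The distributions may overlap. Let $\mathcal D=\sum_c\rho_c\mathcal D_c$, and let $p_c(x)$ be the posterior probability of class $c$ given $x$. A representation is a map $f:\mathcal X\to\mathbb R^d$, for any $d$, with $\mathbb E\|f(x)\|<\infty$. Its class means are $\mu_c=\mathbb E_{x\sim\mathcal D_c}f(x)$. Logarithms are natural, and $k\ge1$.

**NCE data.** Draw $c_0,\dots,c_k$ independently from $\rho$. Given these, draw independently an anchor $x\sim\mathcal D_{c_0}$ and candidates $x_i\sim\mathcal D_{c_i}$ for $0\le i\le k$. The positive is $x^+=x_0$. Write $n_j=|\{i\ge1:c_i=j\}|$.

**NCE algorithm.** The learner tries to minimize
$$\mathcal L^{(k)}(f)=\mathbb E\,\ell\big(\{f(x)^\top(f(x_0)-f(x_i))\}_{i=1}^k\big)$$
over a class $\mathcal F$. Here $\ell$ is the hinge loss $\ell(m)=\max_i(1-m_i)_+$ or the logistic loss $\ell(m)=\log(1+\sum_ie^{-m_i})$. The empty vector has loss $0$.

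**Downstream supervised learning task.** A classifier $g:\mathcal X\to\mathbb R^N$ has loss $\mathbb E\,\ell(\{g_c(x)-g_j(x)\}_{j\ne c})$, where $c\sim\rho$ and $x\sim\mathcal D_c$. We write $\mathcal L^\mu_{\sup}(f)$ for the loss of the mean classifier $g_c(x)=f(x)^\top\mu_c$, and $\mathcal L_{\sup}(f)$ for the infimum over all $g=Wf$. For the logistic loss, the Bayes risk is $\mathcal L^*_{\sup}=-\mathbb E\log p_c(x)$.

**Baselines.** Let $m^{[n]}$ denote $n$ copies of the number $m$. The collision baseline is $\Phi_k=\mathbb E\,\ell(0^{[n_{c_0}]})$, as in the general transfer theorem in the appendix of Ash et al. It equals the collision probability for the hinge loss and $\mathbb E\log(1+n_{c_0})$ for the logistic loss.

For the logistic loss we use two more baselines. The first is
$$B_k=\mathbb E\log\frac{\sum_{i=0}^k p_{c_i}(x)/\rho_{c_i}}{p_{c_0}(x)/\rho_{c_0}} .$$
This is the Bayes risk of picking out the positive when the classes of the candidates are revealed. The second, $\mathcal L_k^*$, is the Bayes risk when they are not revealed. It is the NCE loss of the optimal score $\log\frac{dP_x}{d\mathcal D}(x')$, where $P_x$ is the law of $x^+$ given $x$ (van den Oord et al., 2018). If the classes have disjoint supports, then $\mathcal L^*_{\sup}=0$ and $\Phi_k=B_k=\mathcal L_k^*$.

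## 3 Theoretical Overview

In this section $\rho$ is uniform, and the loss is logistic unless stated otherwise. Appendix B gives the versions for general priors, with proofs. For $s\in(0,1]$, define
$$\kappa_k(s)=1-\frac{1-(1-s)^{k+1}}{(k+1)s},\qquad\text{and let}\qquad \gamma(k,N)=\frac1{\kappa_k(2/N)} .$$

**Theorem 1 (Optimal excess risk transfer).** *For every $f$,*
$$\mathcal L_{\sup}(f)\le\mathcal L^\mu_{\sup}(f)\le \mathcal L^*_{\sup}+\gamma(k,N)\big(\mathcal L^{(k)}(f)-B_k\big)\le\gamma(k,N)\big(\mathcal L^{(k)}(f)-\Phi_k\big).$$
*For every $k$ and $N$, the middle inequality fails for some class distributions and some $f$ if $\gamma(k,N)$ is replaced by a smaller number. This remains so if the mean classifier is replaced by the best function of $f(x)$.*

**Remark (Dependence on $k$).** By Lemma 1 in Appendix A, $\gamma(k,N)$ decreases strictly from $\gamma(1,N)=N$ to $1$, and
$$\gamma(k,N)\le1+\frac{N-1}{k}<\alpha(k,N).$$
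Thus $N$ negatives already give a constant below $2$, although about $N\log N$ are needed to cover all classes.

Next we settle the inequality in its original form.

**Theorem 2 (Optimal multiplier for both losses).** *The smallest multiplier for which (1) holds for all class distributions and all $f$ is*
$$\alpha^*_{\rm hinge}=\frac{1}{(1-1/N)^k-(1-2/N)^k},\qquad 
\alpha^*_{\rm log}=\sup_{a>0}\frac{\log(1+a)}{\mathbb E\log\big(1+\frac{a\,n_2}{1+n_1}\big)}$$
*for the hinge and logistic losses respectively. Moreover, $\frac34\big(1+\frac{N-1}k\big)\le\alpha^*_{\rm log}\le\gamma(k,N)$.*

If $N\to\infty$ and $k/N\to\lambda>0$, then $\alpha^*_{\rm hinge}\to1/(e^{-\lambda}-e^{-2\lambda})$. This limit has minimum value $4$, at $\lambda=\log2$. The table gives rounded values for $N=100$.

| $k$ | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|
| $\alpha(k,N)$ of Ash et al. | 2073 | 228 | 60.1 | $9.3\times10^4$ |
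| $\alpha^*_{\rm hinge}$ | 100 | 11.5 | 4.28 | $2.3\times10^4$ |
| $\gamma(k,N)$ | 100 | 10.6 | 1.76 | 1.05 |

For the logistic loss, the factor $N/k$ can only be forced by representations of large norm.

**Theorem 3 (Bounded representations).** *If $\|f(x)\|\le R$ for all $x$, then*
$$\mathcal L^\mu_{\sup}(f)-\mathcal L^*_{\sup}\le27\max\left\{1,\frac{2R^2+\log N}{\log(1+ke^{-2R^2})}\right\}\big(\mathcal L^{(k)}(f)-B_k\big).$$
*No constant below $\max\{1,\log N/\log(k+1)\}$ is valid, so the order in $k$ and $N$ is optimal for each fixed $R$.*

When classes overlap, $B_k$ can be smaller than the loss of any score. One may therefore prefer to subtract $\mathcal L^*_k$. No linear bound is then possible, but a power law holds for unrestricted downstream classifiers. Let $\bar p(x)=\mathbb E[p(x)\mid f(x)]$. Let $\mathrm{err}(f)$ be the least error probability of a classifier that sees only $f(x)$, and let $\mathrm{err}^*$ be the Bayes error.

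**Theorem 4 (Transfer from the Bayes contrastive risk).** *For every $f$, with $\mathcal E=\mathcal L^{(k)}(f)-\mathcal L_k^*$,*
$$\mathbb E\|p(x)-\bar p(x)\|_2^2\le2\big(\gamma(k,N)\,\mathcal E\big)^{1/2},\qquad \mathrm{err}(f)-\mathrm{err}^*\le2\big(\gamma(k,N)\,\mathcal E\big)^{1/4}.$$
*For every $k$ and $N$, both bounds are attained within a factor $5$ on instances with arbitrarily small $\mathcal E>0$.*

Finally, Theorem 1 gives a guarantee for the learned representation. Measure intra-class deviation by
$$\omega(f)=\mathbb E_x\max_c\,\log\mathbb E_{x'\sim\mathcal D_c}\,e^{f(x)^\top(f(x')-\mu_c)} ,$$
which is zero if $f$ is constant on each class.

**Corollary 5 (Guarantee for approximate minimizers).** *If $\mathcal L^{(k)}(\hat f)\le\inf_{f\in\mathcal F}\mathcal L^{(k)}(f)+\eta$, then for every $f\in\mathcal F$,*
$$\mathcal L^\mu_{\sup}(\hat f)-\mathcal L^*_{\sup}\le\gamma(k,N)\big(\mathcal L^\mu_{\sup}(f)-\mathcal L^*_{\sup}+\omega(f)+\eta\big).$$

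For empirical risk minimization, $\eta$ can be taken to be twice the uniform deviation of the empirical loss. The term $\omega(f)$ does not depend on $k$, whereas the deviation term of Ash et al. carries a factor $\sqrt{k/N}$.

### An example attaining the constants

Ash et al. test their bound on a representation that merges classes in pairs. We use the same representation but let the paired classes overlap. Take $\mathcal X=\{1,\dots,N\}$ and split it into pairs, leaving one singleton block if $N$ is odd. If $c$ is paired with $c'$, let $\mathcal D_c$ put mass $(1+\epsilon)/2$ on $c$ and $(1-\epsilon)/2$ on $c'$. An unpaired class is a point mass. Let $f_T$ send the $i$th block to $Te_i$.

For $\epsilon=T=1$ we recover their example, whose ratio of hinge losses is exactly $\alpha^*_{\rm hinge}$. For Theorem 1 the extreme case lies at the other end, with $T\to\infty$ and then $\epsilon\to0$. Let $\sigma=2\lfloor N/2\rfloor/N$. Appendix C shows that in this limit the best classifier based on $f_T$ has excess loss asymptotic to $\sigma\epsilon^2/2$, while
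$$\mathcal L^{(k)}(f_T)-B_k\sim\frac{\sigma\epsilon^2}{2\gamma(k,N)},\qquad \mathcal L^{(k)}(f_T)-\mathcal L^*_k\sim\frac{\sigma\epsilon^4}{2\gamma(k,N)}. \tag{2}$$
The first relation shows that $\gamma(k,N)$ is optimal. The second shows that $B_k$ cannot be replaced by $\mathcal L_k^*$ in Theorem 1 with any finite constant.

## 4 Discussion

**The role of collisions.** Under the hinge loss, one collision hides every competing class whose margin is nonnegative. Information about such classes comes only from samples without collisions, and these are exponentially rare for large $k$. Under the logistic loss, a collision only rescales the contribution of class $j$, to $n_j/(1+n_c)$. For a uniform prior this ratio tends to $1$.

**Choosing $k$.** Our results concern the worst-case rate of exchange between two losses. They do not assert that the downstream loss of a trained representation is monotone in $k$. That also depends on $\mathcal F$, the sample size and the optimizer.

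**Beyond this model.** Theorems 1–3 concern the mean classifier, while Theorem 4 allows any function of $f(x)$. It would be useful to know when a linear classifier suffices there. All our proofs use the conditional independence of $x$ and $x^+$, so they do not cover general data augmentations.

# Appendix

Appendix A proves the contraction inequality behind our results. Appendix B proves the theorems for general priors. Appendix C analyzes the example.

## A Useful Facts

We often use the size-biasing identity $\mathbb E[Z\varphi(Z)]=ns\,\mathbb E\varphi(1+Z')$, where $Z\sim\mathrm{Bin}(n,s)$ and $Z'\sim\mathrm{Bin}(n-1,s)$, and its multinomial analogue.

**Lemma 1 (Binomial estimates).** *Let $s\in(0,1]$, $M\sim\mathrm{Bin}(k+1,s)$ and $J\sim\mathrm{Bin}(k,s)$.*

*(a) We have*
$$\kappa_k(s)=\frac{\mathbb E(M-1)_+}{(k+1)s}=\mathbb E\frac J{1+J}=1-\frac1{k+1}\sum_{i=0}^k(1-s)^i.$$
*In particular, $\kappa_k(s)$ increases strictly to $1$ with $k$, and $\kappa_k(s/2)\ge\kappa_k(s)/2$.*

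*(b) For $b>0$, we have $\mathbb E\frac{J}{b+J}\ge\frac{ks}{b+1+(k-1)s}$. Hence $\kappa_k(2\theta)\ge\frac{k\theta}{1+(k-1)\theta}$ for $0<\theta\le\frac12$.*

*(c) For $s<1$, we have $1-(1-s)^k\le\frac43\cdot\frac{ks}{1+(k-1)s}$.*

*Proof.* (a) The three expressions follow from $\mathbb E(M-1)_+=\mathbb EM-\Pr[M\ge1]$, from size-biasing, and from summing a geometric series. The last one is concave in $s$ and vanishes at $s=0$.

(b) Size-biasing gives $ks\,\mathbb E\frac1{b+1+J'}$ with $J'\sim\mathrm{Bin}(k-1,s)$. Apply Jensen's inequality.

(c) Put $\lambda=ks/(1-s)$. Then $(1-s)^k=(1+\lambda/k)^{-k}\ge e^{-\lambda}$ and $\frac{ks}{1+(k-1)s}=\frac\lambda{1+\lambda}$. So it suffices to show $(1-\lambda/3)e^\lambda\le1+\lambda$. The left side is
$$\sum_{n\ge0}\Big(1-\frac n3\Big)\frac{\lambda^n}{n!}\le1+\lambda\Big(\frac23+\frac\lambda6-\frac{\lambda^3}{72}\Big).$$
The last bracket is largest at $\lambda=2$, where it equals $8/9$. ∎

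Fix a probability space $(\Omega,\pi)$. Densities are taken with respect to $\pi$. The symbol $\mathbb E_\pi$ denotes expectation over independent $z_0,\dots,z_k\sim\pi$. For a function $u$ on $\Omega$, write $u_i=u(z_i)$ and $\bar u=\frac1{k+1}\sum_{i=0}^ku_i$.

**Lemma 2 (Thinning).** *Let $F$ be a nonnegative, concave, positively homogeneous functional of finitely supported nonnegative measures. Let $Q$ be a probability with density $v\le w$. Then*
$$\mathbb E_\pi F\Big(\sum_{i=0}^kv_i\delta_{z_i}\Big)\ge w\,\mathbb EF\Big(\sum_{i=1}^M\delta_{y_i}\Big),$$
*where $M\sim\mathrm{Bin}(k+1,1/w)$ and $y_1,y_2,\ldots\sim Q$ are independent.*

*Proof.* As in rejection sampling, keep each $z_i$ independently with probability $v_i/w$. The kept points are distributed as $y_1,\dots,y_M$. Given $z_0,\dots,z_k$, the measure $w\sum_{i\text{ kept}}\delta_{z_i}$ has mean $\sum_iv_i\delta_{z_i}$. Apply Jensen's inequality. ∎

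We use the lemma with two functionals attached to a bounded function $h$, which is nonnegative in the second case:
$$V(\nu)=\inf_{b\in\mathbb R}\int(h-b)^2\,d\nu,\qquad \mathrm{Ent}(\nu)=\inf_{b>0}\int\Big(h\log\frac hb-h+b\Big)d\nu .$$
Both are infima of nonnegative linear functionals, so they satisfy its hypotheses. In both, the infimum is obtained by letting $b$ tend to the $\nu$-average of $h$.

For a probability $P$ and a function $v\ge0$ that is positive $P$-almost surely, let
$$\Lambda(P,v)=\mathbb E_{z_0\sim P,\ z_1,\dots,z_k\sim\pi}\log\frac{v_0+\dots+v_k}{v_0}.$$
We write $\Lambda(P,Q)$ when $v$ is the density of $Q$. If $P$ has density $u$, then symmetry in the $z_i$ gives
$$\Lambda(P,v)=\frac1{k+1}\,\mathbb E_\pi\sum_iu_i\log\frac{\sum_jv_j}{v_i}.$$
Gibbs' inequality, applied inside the expectation, yields
$$\Lambda(P,v)\ge\Lambda(P,P). \tag{3}$$
In particular, $0\le\Lambda(P,P)\le\log(k+1)$.

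Define $D_k(P\|Q)=\Lambda(P,Q)-\Lambda(P,P)$. When $\mathrm{KL}(P\|Q)<\infty$, we get
$$D_k(P\|Q)=\mathrm{KL}(P\|Q)-\mathbb E_\pi\Big[\bar u\log\frac{\bar u}{\bar v}\Big]. \tag{4}$$
The subtracted term is the relative entropy that remains after a sample from $P$ or $Q$ is shuffled among $k$ decoys. Hence $0\le D_k\le\mathrm{KL}$. If $h=u/v$ is bounded, then (4) can be rewritten as
$$D_k(P\|Q)=\frac1{k+1}\,\mathbb E_\pi\,\mathrm{Ent}\Big(\sum_iv_i\delta_{z_i}\Big). \tag{5}$$
Throughout, $0/0=0$.

**Lemma 3 (Contraction).** *Let $P,Q$ have densities $u,v$, with $\mathrm{KL}(P\|Q)<\infty$. Then $D_k(P\|Q)\ge\kappa\,\mathrm{KL}(P\|Q)$ in each of the following cases:*

*(i) $u,v\le w$ and $\kappa=\kappa_k(1/w)$;*

*(ii) $\Omega$ is finite, every point has $\pi$-mass at least $\theta\in(0,\frac12]$, and $\kappa=\kappa_k(2\theta)$.*

*Proof.* We first prove a variance inequality. Let $h$ be bounded, and let $S$ be a probability with density $r$, where $r\le w$ in case (i). We claim that
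$$\frac1{k+1}\,\mathbb E_\pi V\Big(\sum_ir_i\delta_{z_i}\Big)\ge\kappa\,V(S). \tag{6}$$

In case (i), independent $y_i\sim S$ satisfy $\mathbb E[V(\sum_{i\le M}\delta_{y_i})\mid M]=(M-1)_+V(S)$. So (6) follows from Lemma 2 and Lemma 1(a).

In case (ii), shift $h$ so that $\int h\,dS=0$, and consider the polytope of all probabilities under which $h$ has mean zero. On this polytope, the right side of (6) is linear in $S$ and the left side is concave. It therefore suffices to treat the extreme points, which are supported on at most two points. Point masses have $V(S)=0$. So let $S=\beta\delta_c+(1-\beta)\delta_j$ with $c\ne j$ and $0<\beta<1$.

Apply Lemma 2 to the uniform distribution on $\{c,j\}$, whose density is at most $1/(2\theta)$, and to
$$F(\nu)=V\big(2\beta\,\nu(\{c\})\,\delta_c+2(1-\beta)\,\nu(\{j\})\,\delta_j\big).$$
Let $M_c$ and $M_j$ count the kept copies of $c$ and $j$, so that $M=M_c+M_j\sim\mathrm{Bin}(k+1,2\theta)$. Since $V(a\delta_c+a'\delta_j)=\frac{aa'}{a+a'}(h(c)-h(j))^2$, we obtain
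$$\mathbb E_\pi V\Big(\sum_ir_i\delta_{z_i}\Big)\ge\frac{V(S)}{\theta}\,\mathbb E\frac{M_cM_j}{\beta M_c+(1-\beta)M_j}.$$
The last expectation is convex in $\beta$ and invariant under $\beta\mapsto1-\beta$, so it is smallest at $\beta=1/2$. There it equals $\frac12\mathbb E(M-1)_+$, because $\mathbb E[M_cM_j\mid M]=M(M-1)/4$. Lemma 1(a) now gives (6).

To pass to relative entropy, fix $t\in(0,1)$ and take $r=v+t(u-v)$ and $h=(u-v)/r$. Then $h$ is bounded, $\int h\,dS=0$, and
$$\frac1{k+1}V\Big(\sum_ir_i\delta_{z_i}\Big)=\frac1{k+1}\sum_ir_ih_i^2-\frac{(\bar u-\bar v)^2}{\bar r}.$$
So (6) reads
$$\mathbb E_\pi\frac{(\bar u-\bar v)^2}{\bar v+t(\bar u-\bar v)}\le(1-\kappa)\int\frac{(u-v)^2}{v+t(u-v)}\,d\pi .$$
Multiply by $1-t$ and integrate over $t$, using Taylor's formula
$$a\log\frac ab-a+b=\int_0^1(1-t)\frac{(a-b)^2}{b+t(a-b)}\,dt\qquad(a,b\ge0). \tag{7}$$
This gives $\mathbb E_\pi[\bar u\log(\bar u/\bar v)]\le(1-\kappa)\,\mathrm{KL}(P\|Q)$, and (4) finishes the proof. ∎

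## B General Results with Non-uniform Probabilities and Proofs

Let $\rho_{\min}$ and $\rho_{\max}$ be the smallest and largest class probabilities. Given $c_0,\dots,c_k$, the candidates are independent of the anchor. Both losses are convex, so, as in Saunshi et al. (2019),
$$\mathcal L^{(k)}(f)\ge\mathbb E\,\ell\big(\{f(x)^\top(\mu_{c_0}-\mu_{c_i})\}_{i=1}^k\big). \tag{8}$$

### B.1 General Excess Risk Transfer

Let $\mathcal L^{\mu,\rho}_{\sup}(f)$ be the logistic loss of the prior-adjusted mean classifier $g_c(x)=f(x)^\top\mu_c+\log\rho_c$. For uniform $\rho$ it equals $\mathcal L^\mu_{\sup}(f)$, so the next result contains Theorem 1.

**Theorem 6 (General excess risk bound).** *Let $\gamma_\rho=1/\kappa_k(2\rho_{\min})$. For every $f$,*
$$\mathcal L^{\mu,\rho}_{\sup}(f)\le\mathcal L^*_{\sup}+\gamma_\rho\big(\mathcal L^{(k)}(f)-B_k\big)\le\gamma_\rho\big(\mathcal L^{(k)}(f)-\Phi_k\big).$$
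*If two classes have probability $\rho_{\min}$, the constant in the first inequality is optimal, even for the best function of $f(x)$. For every $\rho$, the first inequality admits no constant below $\frac34\gamma_\rho$.*

*Proof.* Let $\Omega$ be the set of classes and $\pi=\rho$. The adjusted classifier predicts the distribution $q_c(x)\propto\rho_ce^{f(x)^\top\mu_c}$, so
$$\mathcal L^{\mu,\rho}_{\sup}(f)-\mathcal L^*_{\sup}=\mathbb E\,\mathrm{KL}(p(x)\|q(x)). \tag{9}$$
Given $x$, the class $c_0$ has law $p(x)$, and $c_1,\dots,c_k$ are independent draws from $\rho$. Hence the right side of (8) is $\mathbb E\Lambda(p(x),q(x))$, while $B_k=\mathbb E\Lambda(p(x),p(x))$. Therefore
$$\mathcal L^{(k)}(f)-B_k\ge\mathbb E\,D_k(p(x)\|q(x)). \tag{10}$$
Lemma 3(ii) gives the first inequality.

For the second, apply Lemma 3(ii) with $P=\delta_{c_0}$ and $Q=p(x)$, and average over $(x,c_0)$. The averages of $\Lambda(P,Q)$, $\Lambda(P,P)$ and $\mathrm{KL}(P\|Q)$ are $B_k$, $\Phi_k$ and $\mathcal L^*_{\sup}$ respectively. So $\mathcal L^*_{\sup}\le\gamma_\rho(B_k-\Phi_k)$, as needed.

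Exact optimality is proved in Appendix C. The lower bound $\frac34\gamma_\rho$ is proved at the end of Appendix B.2. ∎

*Proof of Corollary 5.* Condition on $x$ and $c_0,\dots,c_k$. Write $f(x)^\top f(x_i)=s_i+\xi_i$, where $s_i=f(x)^\top\mu_{c_i}$ and $\mathbb E\xi_i=0$. By Jensen's inequality, the conditional NCE loss satisfies
$$\mathbb E\log\sum_ie^{s_i+\xi_i}-s_0\le\log\sum_ie^{s_i}-s_0+\max_i\log\mathbb Ee^{\xi_i}.$$
Averaging gives $\mathcal L^{(k)}(f)\le\mathbb E\Lambda(p(x),q(x))+\omega(f)$. Since $D_k\le\mathrm{KL}$, (9) yields
$$\mathcal L^{(k)}(f)-B_k\le\mathcal L^{\mu,\rho}_{\sup}(f)-\mathcal L^*_{\sup}+\omega(f).$$
Apply Theorem 6 to $\hat f$ and use $\mathcal L^{(k)}(\hat f)\le\mathcal L^{(k)}(f)+\eta$. ∎

### B.2 The Optimal Multiplier in the Original Form

For classes $c\ne j$ and a margin $m\in\mathbb R$, define
$$\psi_{cj}(m)=\mathbb E\big[\ell(0^{[n_c]},m^{[n_j]})-\ell(0^{[n_c]})\big].$$

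**Theorem 7 (General optimal multiplier).** *Fix $\rho$, $k$ and either loss. The smallest $\alpha$ such that $\mathcal L^\mu_{\sup}(f)\le\alpha(\mathcal L^{(k)}(f)-\Phi_k)$ for all class distributions and all $f$ is*
$$\alpha^*=\max_{c\ne j}\ \sup_{m:\,\ell(m)>0}\frac{\ell(m)}{\psi_{cj}(m)} .$$
*For the hinge loss,*
$$\alpha^*=\frac1{(1-\rho_{\max})^k-(1-\rho_{\max}-\rho_{\min})^k}.$$
*For the logistic loss, $\frac34U\le\alpha^*\le U$, where $U=\frac{1+(k-1)\rho_{\max}}{k\rho_{\min}}$.*

Theorem 2 is the uniform case, together with the bound $\alpha^*_{\rm log}\le\gamma(k,N)$ from Theorem 1.

*Proof.* **Upper bound.** Fix an anchor $x$ of class $c$, and let $m_j=f(x)^\top(\mu_c-\mu_j)$. By (8), it suffices to show that
$$G:=\mathbb E\big[\ell\big(0^{[n_c]},(m_j^{[n_j]})_{j\ne c}\big)-\ell(0^{[n_c]})\big]\ge\frac{\ell((m_j)_{j\ne c})}{\alpha^*}.$$
For the hinge loss, let $j\neq c$ minimize $m_j$. Deleting the other competing classes gives $G\ge\psi_{cj}(m_j)\ge\ell(m_j)/\alpha^*$, and $\ell(m_j)$ is the supervised loss at $x$.

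For the logistic loss, put $a_j=e^{-m_j}$ and $a=\sum_{j\ne c}a_j$. Concavity of the logarithm gives
$$G=\mathbb E\log\Big(1+\sum_{j\ne c}\frac{a_j}{a}\cdot\frac{a\,n_j}{1+n_c}\Big)\ge\sum_{j\ne c}\frac{a_j}a\,\psi_{cj}(-\log a)\ge\frac{\log(1+a)}{\alpha^*}.$$

**Lower bound.** Fix $c\ne j$ and $m$, and let the classes be distinct point masses. Represent them by vectors with Gram matrix $\Gamma$, where
$$\Gamma_{jj}=T^2,\qquad \Gamma_{ii}=T\ \ (i\ne j),\qquad \Gamma_{cj}=\Gamma_{jc}=T-m,$$
and all other entries are zero. This matrix is positive definite for large $T$. The margin of class $c$ against $j$ is $m$. Every other margin between distinct classes tends to $+\infty$ with $T$. Hence $\mathcal L^\mu_{\sup}\to\rho_c\ell(m)$ and $\mathcal L^{(k)}-\Phi_k\to\rho_c\psi_{cj}(m)$.

**Evaluation for the hinge loss.** Here
$$\psi_{cj}(m)=\ell(m)\Pr[n_c=0,n_j\ge1]+(\ell(m)-1)_+\Pr[n_c\ge1,n_j\ge1].$$
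The supremum over $m$ is therefore the reciprocal of $(1-\rho_c)^k-(1-\rho_c-\rho_j)^k$. This difference is nonincreasing in $\rho_c$ and increasing in $\rho_j$. So it is smallest when $c$ is a most likely class and $j$ is a different, least likely class.

**Evaluation for the logistic loss.** Put $a=e^{-m}$, and let $n_c',n_j'$ be the counts among $k-1$ negatives. Size-biasing and Jensen's inequality give
$$\frac{d\psi_{cj}}{da}=\mathbb E\frac{k\rho_j}{1+a+n_c'+an_j'}\ge\frac{k\rho_j}{1+a+(k-1)(\rho_c+a\rho_j)}\ge\frac1{U(1+a)} .$$
Integrating from $a=0$ shows that $\alpha^*\le U$. At $a=0$ the derivative equals $\frac{\rho_j}{\rho_c}(1-(1-\rho_c)^k)$. By Lemma 1(c), this is at most $4/(3U)$ when $\rho_c=\rho_{\max}$ and $\rho_j=\rho_{\min}$. Letting $a\to0$ gives $\alpha^*\ge\frac34U$. ∎

The same construction proves the last claim of Theorem 6. Its classes are disjoint, so $\mathcal L^*_{\sup}=0$ and $B_k=\Phi_k$. The adjusted loss tends to $\rho_c\log(1+a\rho_j/\rho_c)$ as $T\to\infty$. Take $\rho_j=\rho_{\min}$ and let $a\to\infty$. The ratio of the two excess losses then tends to $1/(1-(1-\rho_{\min})^k)$, which is at least $\frac34\gamma_\rho$ by Lemma 1(b) and (c).

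### B.3 Bounded Representations

**Theorem 8 (General bound for bounded representations).** *Suppose $\|f(x)\|\le R$ for all $x$. Put $w=e^{2R^2}$, $A=w/\rho_{\min}$ and $\lambda=k/w$. Then*
$$\mathcal L^{\mu,\rho}_{\sup}(f)-\mathcal L^*_{\sup}\le27\max\Big\{1,\frac{\log A}{\log(1+\lambda)}\Big\}\big(\mathcal L^{(k)}(f)-B_k\big).$$

*Proof.* By (9) and (10), it suffices to compare $D_k(p\|q)$ with $\mathrm{KL}(p\|q)$ at a fixed anchor. We have $1/w\le q_c/\rho_c\le w$, so $h=p/q$ takes values in $[0,A]$. Let $J\sim\mathrm{Bin}(k,1/w)$ and $y_0,y_1,\ldots\sim q$ be independent. Then
$$D_k(p\|q)\ge\mathbb E\Big[h(y_0)\log\frac{(J+1)h(y_0)}{h(y_0)+\dots+h(y_J)}\Big]\ge\mathbb E\,\varphi_J(h(y_0)),\qquad \varphi_J(t)=t\log\frac{(J+1)t}{t+J}.$$
The first step uses (5), Lemma 2 and size-biasing. The second uses Jensen's inequality and $\mathbb E_qh=1$.

Now $\varphi_J(1)=0$ and $\varphi_J''(t)=g_J(t)/t$, where $g_J(t)=J^2/(J+t)^2$ is nonincreasing. Linear terms in $h-1$ have mean zero, so Taylor's formula gives, for fixed $J$,
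$$\mathbb E_q\varphi_J(h)=\mathbb E_q\int_1^h(h-t)\,g_J(t)\,\frac{dt}t,\qquad \mathrm{KL}(p\|q)=\mathbb E_q\int_1^h(h-t)\,\frac{dt}t .$$

Let $\bar g_J=\frac1{\log A}\int_1^Ag_J(t)\,\frac{dt}t$. For each $h\in[0,A]$, the first inner integral is at least $\bar g_J$ times the second. For $h\le1$, this holds because $g_J\ge g_J(1)\ge\bar g_J$ on $(0,1]$. For $h>1$, apply Chebyshev's integral inequality to the nonincreasing functions $h-t$ and $g_J(t)$, under the measure $dt/t$ on $[1,h]$. Then note that the average of $g_J$ over $[1,h]$ is at least its average over $[1,A]$.

For $J\ge1$ we have $g_J\ge1/9$ on $[1,J+1]$. Writing $\chi(y)=\log\min\{A,1+y\}$, we conclude that
$$D_k(p\|q)\ge\frac{\mathbb E\chi(J)}{9\log A}\,\mathrm{KL}(p\|q).$$

It remains to show that $\mathbb E\chi(J)\ge\chi(\lambda)/3$. The function $\chi$ is concave and nondecreasing with $\chi(0)=0$, so $\chi(J)\ge\chi(\lambda)\frac J{J+\lambda}$. If $\lambda\ge1$, Lemma 1(b) gives $\mathbb E\frac J{J+\lambda}\ge\frac\lambda{2\lambda+1}\ge\frac13$. If $\lambda<1$, then since $A\ge2$,
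$$\mathbb E\chi(J)\ge(1-e^{-\lambda})\log2\ge\frac{\lambda\log2}2\ge\frac{\chi(\lambda)}3. \qquad ∎$$

For the lower bound in Theorem 3, take disjoint classes and $f=0$. The excess supervised loss is $\log N$. Equality holds in (10), so the excess contrastive loss is at most $\min\{\log N,\log(k+1)\}$. The two bounds have the same order for fixed $R$, because $\log(1+k/w)\ge\frac1w\log(1+k)$.

### B.4 Transfer from the Bayes Contrastive Risk

**Theorem 9 (General power-law bound).** *Let $\Delta(x)=p(x)-\bar p(x)$. For every $f$,*
$$\big(\mathbb E\|\Delta\|_2^2\big)^2\le\frac{2\|\rho\|_2^2}{\rho_{\min}\,\kappa_k(\rho_{\min})}\big(\mathcal L^{(k)}(f)-\mathcal L_k^*\big),\qquad \mathrm{err}(f)-\mathrm{err}^*\le\sqrt{2\,\mathbb E\|\Delta\|_2^2}.$$

For uniform $\rho$ the coefficient is $2/\kappa_k(1/N)$, which is at most $4\gamma(k,N)$ by Lemma 1(a). This gives the upper bounds in Theorem 4.

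*Proof.* Now take $\Omega=\mathcal X$ and $\pi=\mathcal D$. The laws of $x^+$ given $x$ and given $f(x)$ are
$$P_x=\sum_cp_c(x)\mathcal D_c,\qquad Q_x=\sum_c\bar p_c(x)\mathcal D_c.$$
Since $d\mathcal D_c/d\mathcal D=p_c/\rho_c$, both have density at most $1/\rho_{\min}$. Also, $\mathbb E\,\mathrm{KL}(P_x\|Q_x)\le\mathbb E\,\mathrm{KL}(p\|\bar p)\le\log N$.

By definition, $\mathcal L_k^*=\mathbb E\Lambda(P_x,P_x)$. The score $f(x)^\top f(\cdot)$ depends on the anchor only through $f(x)$. Conditioning on $f(x)$ and using (3) gives
$$\mathcal L^{(k)}(f)\ge\mathbb E\Lambda(Q_x,Q_x)=\mathbb E\Lambda(P_x,Q_x).$$
The equality is the tower property, since $\Lambda$ is linear in its first argument. Lemma 3(i) and then (7) yield
$$\mathcal L^{(k)}(f)-\mathcal L^*_k\ge\kappa_k(\rho_{\min})\,\mathbb E\,\mathrm{KL}(P_x\|Q_x)\ge\frac{\rho_{\min}\kappa_k(\rho_{\min})}2\,\mathbb E\Big(\sum_c\frac{\Delta_c(x)p_c(x')}{\rho_c}\Big)^2,$$
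where $x,x'\sim\mathcal D$ are independent.

Let $\Sigma=\mathbb E\Delta\Delta^\top$. Since $\mathbb E[\bar p_c\Delta_j]=0$ for all $c$ and $j$, replacing $p(x')$ by $\Delta(x')$ can only decrease the last expectation. It is therefore at least
$$\sum_{c,j}\frac{\Sigma_{cj}^2}{\rho_c\rho_j}\ge\sum_c\frac{\Sigma_{cc}^2}{\rho_c^2}\ge\frac{(\operatorname{tr}\Sigma)^2}{\|\rho\|_2^2},$$
by the Cauchy–Schwarz inequality. This proves the first bound.

For the second, let $c$ maximize $p_c(x)$ and let $j$ maximize $\bar p_j(x)$. Then
$$p_c(x)-p_j(x)\le\Delta_c(x)-\Delta_j(x)\le\sqrt2\,\|\Delta(x)\|_2.$$
Take expectations and apply Jensen's inequality. ∎

## C Calculations for the Example in Section 3

We allow a general prior. Suppose that every paired class has probability $\theta=\rho_{\min}$, that every other class is a point mass forming its own block, and that the paired classes have total probability $\sigma>0$. The set $\mathcal X$ is the set of classes and $\mathcal D=\rho$, so the spaces $(\Omega,\pi)$ of Appendices B.1 and B.4 coincide.

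**One pair.** Let $Q$ be uniform on a pair, and let $P^\epsilon$ give its two points the masses $(1\pm\epsilon)/2$. Put $d(\epsilon)=D_k(P^\epsilon\|Q)$. In (5), we have $v=1/(2\theta)$ and $h=1\pm\epsilon$ on the pair, and $v=0$ elsewhere. Only finitely many measures $\nu$ occur, and each satisfies $\mathrm{Ent}(\nu)=\frac12V(\nu)+O(\epsilon^3)$. With $M\sim\mathrm{Bin}(k+1,2\theta)$, it follows that
$$d(\epsilon)=\frac{\mathbb E(M-1)_+}{2\theta(k+1)}\cdot\frac{\epsilon^2}2+O(\epsilon^3)=\frac{\epsilon^2}{2\gamma_\rho}+O(\epsilon^3).$$

**Contrastive losses.** For an anchor in a pair, $p(x)=P^\epsilon$ and $P_x=P^{\epsilon^2}$, with the larger mass on $x$. As $T\to\infty$, the NCE loss of $f_T$ at this anchor tends to $\mathbb E\log(1+J)$, where $J$ counts the negatives in its block. This limit equals both $\Lambda(P^\epsilon,Q)$ and $\Lambda(P^{\epsilon^2},Q)$. Anchors in singleton blocks have no excess over either baseline in the limit. Hence
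$$\mathcal L^{(k)}(f_T)-B_k\to\sigma\,d(\epsilon),\qquad \mathcal L^{(k)}(f_T)-\mathcal L^*_k\to\sigma\,d(\epsilon^2),$$
which proves (2).

**Supervised losses.** Given $f_T(x)$, the two classes of a pair are equally likely. So the best classifier based on $f_T$ has excess logistic loss
$$\sigma\,\mathrm{KL}(P^\epsilon\|Q)=\frac{\sigma\epsilon^2}2+O(\epsilon^4).$$
Its ratio to $\sigma d(\epsilon)$ tends to $\gamma_\rho$ as $\epsilon\to0$. This proves exact optimality in Theorems 1 and 6.

Finally, $\mathbb E\|\Delta\|_2^2=\sigma\epsilon^2/2$ and $\mathrm{err}(f_T)-\mathrm{err}^*=\sigma\epsilon/2$. For the uniform prior with $\lfloor N/2\rfloor$ pairs, we have $\sigma\ge2/3$ and $\gamma(k,N)\,\mathcal E\sim\sigma\epsilon^4/2$. The right sides in Theorem 4 therefore exceed the left sides by factors tending to $2\sqrt{2/\sigma}$ and $2^{7/4}\sigma^{-3/4}$. Both are less than $5$, which completes the proof of Theorem 4. ∎
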